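# The Worst Case of Newton's Method for the Quickest Flow Problem

Claude

*Autonomous unpublished manuscript*

*Abstract:* Let $\mathcal N$ be a network with $m$ arcs, each having a capacity and a nonnegative transmission time. The quickest flow problem asks for the shortest time in which $v$ units can be sent from a single source to a single sink. Burkard, Dlaska and Klinz solved it by Newton's method, by an improved binary search and by interpolation, and asked for tight worst case bounds for these methods.

We show that Newton's method needs $\Theta(m^{3/2})$ iterations in the worst case. The upper bound is independent of all numerical data. The lower bound is attained on simple acyclic networks with $O(\sqrt m)$ nodes and integer data of polynomial length. In contrast, the known look-ahead variant of the method needs only $O(m)$ iterations.

We also treat the other two methods, run until their search interval determines the answer. Three arcs suffice to force $\Omega(v)$ iterations of the interpolation algorithm and $\log_2v-O(1)$ iterations of the improved binary search.

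## 1 Introduction

Many optimization problems on networks reduce to finding the root of a convex piecewise linear function that is expensive to evaluate. The usual tool is Newton's method, known in fractional programming as Dinkelbach's algorithm [4]. It typically stops after a few iterations, but its worst case is known for only a few problems.

Here we study it for the *quickest flow problem (QFP)*. We are given a network $\mathcal N=(G,c,\tau)$ with $n$ nodes, $m$ arcs, a source $s$ and a sink $s'$. At most $c_e$ units may enter arc $e$ per time unit, and they need $\tau_e$ time units to traverse it. We look for the least time $T(v)$ in which $v$ units can be sent from $s$ to $s'$. By Ford and Fulkerson [5], the largest amount $v(T)$ that can be sent by time $T$ is found by one minimum cost flow computation. The function $v(T)$ is convex, and Zadeh's networks [18] show that it can have exponentially many pieces.

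Burkard, Dlaska and Klinz [2] proved that Newton's method solves *(QFP)* in $O(\log v+\log|g_{max}|)$ iterations, where $|g_{max}|$ is the maximum static flow value. They also quote a refinement by Rote in the same parameters. To obtain a strongly polynomial algorithm they turned to Megiddo's parametric search. Their third open question asks for tight bounds and worst case examples for Newton's method, for their improved binary search, and for an interpolation algorithm adapted from Ibaraki [8]. Faster algorithms of a different kind were later given by Lin and Jaillet [10] and by Saho and Shigeno [15]. Our subject is the open question, and we do not claim a better running time.

For other problems, bounds on Newton's method that do not depend on the data are known. Radzik [13, 14] gave such a bound for linear ratios over subsets of $\{0,1\}^p$, later improved to $O(p^2\log p)$ by Wang, Yang and Zhang [17]. He also proved the bound $O(m)$ for maximum mean-weight cuts. Goemans, Gupta and Jaillet [6] obtained a quadratic bound for line search in submodular polyhedra. Dadush, Koh, Natura and Végh [3] added a look-ahead step, which reduces the bound for 0–1 problems to $O(p\log p)$. These results do not apply directly to flows with arbitrary capacities. The Newton-type algorithms of Schlöter, Skutella and Tran [16] and of Kamiyama [9] concern several sources and sinks, where *(QFP)* occurs as a subproblem.

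We determine the worst case of the unmodified method for *(QFP)*. It is $\Theta(m^{3/2})$ iterations, and $\Theta(n^3)$ on simple networks with $n$ nodes. To our knowledge, neither a subquadratic upper bound nor a superlinear lower bound in $m$ was known.

The exponent can be explained as follows. The iterates may spend a long time approaching a point that is not the root, but at which the slope drops sharply. With $J$ arcs of a new order of capacity, such an approach can be made to last about $\min\{J^2,m\}$ iterations. There is room for $m/J$ approaches, and the worst choice is $J=\sqrt m$.

Section 2 fixes the notation, and Section 3 studies the slopes and breakpoints of the value function. Section 4 contains the lower bound, the upper bound and the analysis of the look-ahead variant. The other two methods are treated in Section 5, and Section 6 lists some open questions.

## 2 Quickest Flows and Newton's Method

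Capacities are positive integers, transmission times are nonnegative integers, and $v\ge1$. We assume $|g_{max}|>0$. Parallel arcs are allowed unless a network is called simple. A *flow* is a real-valued static flow $g$ from $s$ to $s'$, with value $|g|\ge0$ and cost $\tau(g)=\sum_e\tau_eg_e$. For flow decomposition and duality we refer to [1].

By [5] we have $v(T)=F(T+1)$, where

$$F(\theta):=\max_g\,\bigl(\theta|g|-\tau(g)\bigr).\tag{1}$$

The *value function* $F$ is convex and piecewise linear. It vanishes for $\theta\le0$ and increases strictly where it is positive. So $F(\theta)=v$ has a unique solution $\theta^*>0$, and $T(v)=\lceil\theta^*\rceil-1$.

*Definition 1:* Let $\theta>0$. A flow attaining the maximum in (1) is *$\theta$-optimal*, and its value is a *slope at $\theta$*. If there is more than one slope at $\theta$, then $\theta$ is a *breakpoint*. □

The slopes at $\theta$ are exactly the subgradients of $F$. In particular, a closed interval with different slopes at its ends contains a breakpoint. Since $\tau\ge0$, cycles can be removed from an optimal flow. Hence every slope $\Delta$ at $\theta$ is the value of a $\theta$-optimal flow that is a sum of flows on paths from $s$ to $s'$. Each of these paths has transmission time at most $\theta$, and no arc carries more than $\Delta$.

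*Definition 2:* *Newton's method* starts with a point $\theta_0$ and a positive slope $\Delta_0$ at $\theta_0$. As long as $F(\theta_k)\ne v$, it sets

$$\theta_{k+1}:=\theta_k-\frac{F(\theta_k)-v}{\Delta_k}\tag{2}$$

and chooses an arbitrary slope $\Delta_{k+1}$ at $\theta_{k+1}$. We call this *iteration $k$*. □

A run with $q$ iterations satisfies $\theta_1>\theta_2>\dots>\theta_q=\theta^*$. Two starting points are suggested in [2]. The first is $\theta_0=T_l+1$ with

$$T_l:=\max\left\{T_0,\left\lceil\frac{v-v(0)}{|g_{max}|}\right\rceil\right\},\tag{3}$$

where $T_0$ is the least transmission time of a path from $s$ to $s'$. The second is a point with slope $\min\{v,|g_{max}|\}$. In [2] the run is also stopped after a step of length less than 1. This can only shorten it, and the lower bound of Theorem 2 holds with this rule as well.

Let $u_k:=\Delta_k-\Delta_{k+1}$ be the drop of the slope in iteration $k$. The next lemma is a variant of the standard inequality of McCormick and Ervolina [11] and Radzik [13]. It measures progress towards a later iterate instead of towards the root.

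*Lemma 1:* Let $1\le k<p\le q-1$. Then $u_k>0$. If $u_k\le\Delta_p$, then

$$\theta_k-\theta_p\ge2(\theta_{k+1}-\theta_p).$$

*Proof:* By (2) we have $F(\theta_k)-v=\Delta_k(\theta_k-\theta_{k+1})$. By convexity, $F(\theta_k)-F(\theta_{k+1})\ge\Delta_{k+1}(\theta_k-\theta_{k+1})$. Subtracting gives

$$u_k(\theta_k-\theta_{k+1})\ \ge\ F(\theta_{k+1})-v\ >\ F(\theta_{k+1})-F(\theta_p)\ \ge\ \Delta_p(\theta_{k+1}-\theta_p)\ \ge\ 0.$$

Thus $u_k>0$, and $u_k\le\Delta_p$ implies $\theta_k-\theta_{k+1}\ge\theta_{k+1}-\theta_p$. □

## 3 Slopes and Breakpoints of the Value Function

In this section we also admit infinite capacities. Then $F$ may be infinite for large $\theta$, and slopes and breakpoints refer to points where it is finite. We show that the breakpoints, however numerous, occupy only $O(m)$ orders of magnitude to the right of any given point.

*Definition 3:* A number $\delta\ge0$ is *covered* by the numbers $r_1,\dots,r_m\ge0$ if

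$$\delta\le\sum_{e:\,r_e\le\delta}r_e.$$

An interval $[x,x']$ is *wide* if $0\le2x\le x'$ and $x'>0$. □

*Lemma 2:* Suppose that $t$ wide intervals have disjoint interiors and that each contains a number covered by $r_1,\dots,r_m$. Then $t\le4m+1$.

*Proof:* Number the intervals from left to right and pick a covered number $\delta_i$ in the $i$-th. Then $\delta_i>0$ for $i\ge2$. Moreover $\delta_{i+2}\ge2\delta_i$, since a wide interval lies between these two numbers. For each even $i$ we have

$$1\le\sum_{e:\,r_e\le\delta_i}r_e/\delta_i.$$

Add these inequalities. The terms belonging to a fixed $e$ sum to at most $1+\frac12+\frac14+\dots=2$. Hence $\lfloor t/2\rfloor\le2m$. □

*Theorem 1:*

(i) *If the capacities are finite and $\theta>0$ is not a breakpoint, then the slope at $\theta$ is covered by the capacities.*

(ii) *Let $\theta>0$ and $F(\theta)<\infty$. There are numbers $r_e\ge0$, one for each arc, that cover $\theta'-\theta$ for every breakpoint $\theta'\ge\theta$.*

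*Proof:* (i) Let $\Delta$ be the slope, and take a $\theta$-optimal flow that is a sum of path flows. Suppose that one of the paths has no saturated arc. Then its flow can be both increased and decreased, so its transmission time is $\theta$. This makes $\theta$ a breakpoint, a contradiction. Hence $\Delta$ is at most the total capacity of the saturated arcs, each of which has capacity at most $\Delta$.

(ii) For a vector $\pi$ of node potentials let

$$E(\pi):=\sum_{e=(i,j)}c_e\max\{0,\pi_j-\pi_i-\tau_e\},$$

with $\infty\cdot0=0$. By duality, $F(\theta)$ is the minimum of $E(\pi)$ subject to $\pi_{s'}-\pi_s=\theta$. Every term of $E$ is a convex function of a difference of two potentials. Therefore

$$E(\pi\wedge\rho)+E(\pi\vee\rho)\le E(\pi)+E(\rho),\tag{4}$$

where $\wedge$ and $\vee$ denote the componentwise minimum and maximum. Indeed, on each arc the two new differences have the same sum as the old ones and lie between them.

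Fix an optimal $\pi$ for $\theta$ with $\pi_s=0$, and put $r_e:=|\pi_j-\pi_i-\tau_e|$ for $e=(i,j)$. Let $\theta'=\theta+\delta$ be a breakpoint with $\delta\ge0$, and let $\rho$ be optimal for $\theta'$ with $\rho_s=0$.

The vector $\pi\wedge\rho$ is feasible for $\theta$, and $\pi\vee\rho$ is feasible for $\theta'$. By (4) both are optimal, so we may assume $\rho\ge\pi$. Next, $\pi+\delta$ is optimal for $\theta$. The vector $(\pi+\delta)\vee\rho$ is feasible for $\theta$, and $(\pi+\delta)\wedge\rho$ is feasible for $\theta'$. Using (4) again, we may assume $\pi\le\rho\le\pi+\delta$. Thus $\sigma:=\rho-\pi$ has all entries in $[0,\delta]$, with $\sigma_s=0$ and $\sigma_{s'}=\delta$.

There are two $\theta'$-optimal flows of different values. The arcs on which they differ contain an undirected path $P$ from $s$ to $s'$. By complementary slackness, every arc $e=(i,j)$ of $P$ has $\rho_j-\rho_i=\tau_e$, and so $r_e=|\sigma_j-\sigma_i|\le\delta$. The sum of these numbers along $P$ is at least $\sigma_{s'}-\sigma_s=\delta$. □

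*Remark 1:* The use of (4) is a standard argument for L-convex functions (see Murota [12]). Schlöter, Skutella and Tran [16] bound the length of a geometrically converging sequence of breakpoints by $O(m\log m)$, using a lemma of Goemans. For a single value function, Lemma 2 and Theorem 1 remove the logarithm.

We also need a classical kind of sensitivity statement (compare Granot and Veinott [7]).

*Lemma 3:* Let $\mathcal N'$ arise from $\mathcal N$ by deleting arcs of total capacity at most $\eta$. For every slope $\Delta$ of $\mathcal N$ at $\theta$ there is a slope $\Delta'$ of $\mathcal N'$ at $\theta$ with $|\Delta-\Delta'|\le\eta$.

*Proof:* Let $g$ be $\theta$-optimal in $\mathcal N$ with value $\Delta$, and let $g'$ be $\theta$-optimal in $\mathcal N'$. Close both to circulations by a return arc, and decompose $g-g'$ conformally into cycle flows. Let $f$ be the sum of those cycle flows that avoid the deleted arcs.

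Then $g'+f$ is feasible in $\mathcal N'$ and $g-f$ is feasible in $\mathcal N$. The sum of the two objective values is unchanged, so $g'+f$ is $\theta$-optimal in $\mathcal N'$. Each remaining cycle contains a deleted arc, so together these cycles carry at most $\eta$ units. Hence the values of $g$ and $g'+f$ differ by at most $\eta$. □

## 4 The Number of Newton Iterations

### 4.1 A Family of Bad Networks

For an integer $\ell\ge2$ put

$$L:=\ell^2,\qquad B:=8L,\qquad D:=B^{L+1},\qquad K:=36\ell^3D.$$

The network $\mathcal N_\ell$ has the nodes $s$ and $s'$, nodes $s_p,s'_p$ for $1\le p\le\ell$, and nodes $x_i,y_j$ for $0\le i,j\le\ell-1$. Its arcs are listed in Table 1.

**Table 1.** The arcs of $\mathcal N_\ell$

| arc | capacity | transmission time |
|---|---|---|
| $(s,s')$ | $1$ | $0$ |
| $(s,s_p)$ and $(s'_p,s')$ | $LK^\ell$ | $pD$ |
| $(s_p,x_i)$ | $\ell K^p$ | $0$ |
| $(x_i,y_j)$ | $LK^\ell$ | $B^{\ell i+j+1}$ |
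| $(y_j,s'_p)$ for $j<\ell-1$ | $K^p$ | $0$ |
| $(y_{\ell-1},s'_p)$ | $LK^p$ | $0$ |

The arcs $(x_i,y_j)$ form the *core*, and $\ell i+j+1$ is the *number* of such an arc. The $2\ell$ arcs $(s_p,x_i)$ and $(y_j,s'_p)$ form *group $p$*. The core provides $L$ orders of magnitude of time. Group $p$ uses all of them shortly after time $2pD$, with amounts of flow so large that the earlier groups are negligible.

*Lemma 4:* Let $1\le p\le\ell$ and $1\le t\le L$. Put $z:=2pD$ and $\eta:=6LK^{p-1}$. Then the following holds in $\mathcal N_\ell$:

(i) Every slope at a point $\theta<z+B^t$ is at most $(t-1)K^p+\eta$.

(ii) Every slope at $z+2B^t$ differs from $tK^p$ by at most $\eta$.

*Proof:* For $0\le h\le L$ let $\mathcal M_h$ consist of the arcs $(s,s_p)$ and $(s'_p,s')$, group $p$, and the core arcs with number at most $h$. We claim that its maximum flow value is $hK^p$.

Write $h=\ell i+j$ with $0\le j<\ell$. The nodes $x_0,\dots,x_{i-1}$ have all their core arcs, and each can receive at most $\ell K^p$ units. The only other core arcs lead from $x_i$ to $y_0,\dots,y_{j-1}$, and each of these nodes can pass on at most $K^p$ units. So no flow has value above $hK^p$. This value is attained if $x_0,\dots,x_{i-1}$ each send $\ell K^p$ units to $y_{\ell-1}$, while $x_i$ sends $K^p$ units to each of $y_0,\dots,y_{j-1}$. This proves the claim.

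Now delete $(s,s')$ and the groups $1,\dots,p-1$ from $\mathcal N_\ell$. The deleted capacity is at most

$$3L(1+K+\dots+K^{p-1})\le\eta.$$

By Lemma 3 it suffices to prove (i) and (ii) for the remaining network, with $0$ in place of $\eta$.

In this network, a path from $s$ to $s'$ that uses a group other than $p$ takes more than $z+D$ time units. Since $B^{h+1}\le D$, every $\theta$-optimal flow with $\theta<z+B^{h+1}$ lies in $\mathcal M_h$. Taking $h=t-1$ gives (i).

For $\theta=z+2B^t$, every optimal flow lies in $\mathcal M_t$. An augmenting path in $\mathcal M_t$ would cost at most $z+B+\dots+B^t<\theta$ and would therefore improve the flow. So the flow is maximum in $\mathcal M_t$, which gives (ii). □

Consider the points

$$\beta_{p,t}:=2pD+2B^t\qquad(1\le p\le\ell,\ 0\le t\le L).$$

Since $2B^L<D$, they increase with the lexicographic order of $(p,t)$. The next lemma implies that a Newton step from the right cannot jump over the interval between $\beta_{p,t-1}$ and $\beta_{p,t}$.

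*Lemma 5:* Let $1\le t\le L$ and $\theta\ge\beta_{p,t}$, and let $\Delta$ be a slope at $\theta$. Then $\theta-F(\theta)/\Delta\ge\beta_{p,t-1}$.

*Proof:* Use $z$ and $\eta$ from Lemma 4, and put $w:=B^t$ and $\beta:=\beta_{p,t}=z+2w$. As $z+2\le3\ell D$, the choice of $K$ gives

$$\eta(z+2)\le K^p/2.\tag{5}$$

First let $\theta=\beta$. By Lemma 4 we have $0<\Delta\le2LK^p$. The same lemma bounds the slopes on $(0,z)$ by $\eta$, and the slopes on $(z,z+w)$ by $(t-1)K^p+\eta\le\Delta-K^p+2\eta$. On $(z+w,\beta)$ they are at most $\Delta$ by convexity. Integrating and using (5), we get

$$F(\beta)\le\eta z+(\Delta-K^p+2\eta)w+\Delta w\le2\Delta w-\tfrac12K^pw.$$

Consequently

$$\beta-\frac{F(\beta)}{\Delta}\ \ge\ z+\frac{K^pw}{2\Delta}\ \ge\ z+\frac{w}{4L}\ =\ \beta_{p,t-1}.$$

Now let $\theta>\beta$, and let $\Delta'$ be a slope at $\beta$. Then $\Delta\ge\Delta'$ and $F(\theta)\le F(\beta)+\Delta(\theta-\beta)$. Hence $\theta-F(\theta)/\Delta\ge\beta-F(\beta)/\Delta'$, and the first case applies. □

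*Theorem 2:* *For every $\ell\ge2$ there is an instance of (QFP) on a simple acyclic network with $4\ell+2$ nodes and $3\ell^2+2\ell+1$ arcs on which Newton's method makes at least $\ell^3-1$ iterations. This holds for both starting points of Section 2 and every choice of slopes, even if the run is stopped after a step of length less than 1. All data are integers with $O(\ell^3\log\ell)$ bits.*

*Proof:* We first consider $\mathcal N_\ell$ with the amount $v_0:=(2\ell+1)D<K$. The path through $s_1,x_0,y_0,s'_1$ has capacity $K$ and transmission time $2D+B$. Therefore

$$F(\beta_{1,1})\ge KB\ge v_0+1,\tag{6}$$

and $\theta^*<\beta_{1,1}$.

Suppose that some iterate is at least $\beta_{\ell,L-1}$. Take any pair $(p,t)\ne(\ell,L)$ with $t\ge1$. Some iteration leads from a point $\theta_k\ge\beta_{p,t}$ to a point $\theta_{k+1}<\beta_{p,t}$. By (2) and Lemma 5,

$$\theta_{k+1}>\theta_k-F(\theta_k)/\Delta_k\ge\beta_{p,t-1}.$$

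The intervals $(\beta_{p,t-1},\beta_{p,t})$ are disjoint, so we have found $\ell^3-1$ different iterations. By (6), every step that starts at or above $\beta_{1,1}$ has length at least $1/|g_{max}|$.

For the final instance, multiply all transmission times by $\Lambda:=|g_{max}|\ge LK^\ell$ and put $v:=\Lambda v_0$. This stretches the graph of $F$, and every run of Newton's method, by the factor $\Lambda$. The steps just considered now have length at least 1. It remains to show that both starting points lead to an iterate of at least $\Lambda\beta_{\ell,L-1}$.

In (3) we have $T_0=0$, so $\theta_0\le v_0+1\le\Lambda$. For $\theta\le2D\Lambda$ only the arc $(s,s')$ is used, and the value function equals $\theta$. Hence $\theta_1=v>\Lambda\beta_{\ell,L}$, and this first step is longer than 1.

The second starting point has slope $\min\{v,|g_{max}|\}=\Lambda\ge LK^\ell$. By Lemma 4(i) with $p=\ell$ and $t=L$, it is at least $\Lambda(2\ell D+B^L)>\Lambda\beta_{\ell,L-1}$.

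Finally, $\log K=O(\ell^2\log\ell)$, and all data are at most $K^{O(\ell)}$. □

*Remark 2:* Long numbers are unavoidable here. By the bound $O(\log v+\log|g_{max}|)$ of [2], an example with $\ell^3$ iterations needs $\Omega(\ell^3)$ bits.

That bound is itself attained on a simpler network. Take $v=4^{\ell+1}$, one arc $(s,s')$ with capacity 1 and time 0, and parallel arcs with capacities $2^iv$ and times $4^i$ for $1\le i\le\ell$. The start (3) gives $\theta_1=v$, while $\theta^*<8$. If $\theta_k\ge2\cdot4^i$, every optimal flow $g$ saturates the first $i+1$ arcs, and so $\theta_{k+1}>\tau(g)/|g|\ge2\cdot4^{i-1}$. Reaching $\theta^*$ thus takes at least $\ell=\Omega(\log v+\log|g_{max}|)$ iterations.

### 4.2 A Matching Upper Bound

Fix an arbitrary instance and a run with $q$ iterations. Number the arcs so that $c_1\le\dots\le c_m$. Put $c_{m+1}:=\infty$ and $C_i:=c_1+\dots+c_i$, with $C_0:=0$.

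*Definition 4:* For $0\le i<j\le m+1$ let

$$S(i,j):=\{k:\ 1\le k\le q-2,\ \ u_k>2C_i,\ \ \Delta_k<c_j\}$$

and $\mu(i,j):=\min\{m,\,4(j-i)^2\}$. □

By Lemma 1, $S(0,m+1)=\{1,\dots,q-2\}$. In an iteration from $S(i,j)$, the arcs up to $i$ are too small to account for the drop of the slope. The arcs from $j$ on are too large to restrict the flow. We can therefore pass to a network in which only the capacities in between are kept.

*Lemma 6:* There is a network $\mathcal N_{ij}$ with at most $\mu(i,j)$ arcs, possibly of infinite capacity, that has a breakpoint in $[\theta_{k+1},\theta_k]$ for every $k\in S(i,j)$. Moreover, $|S(i,i+1)|\le2$.

*Proof:* Give the arcs $j,\dots,m$ infinite capacity, and let $k\in S(i,j)$. The slopes $\Delta_k$ and $\Delta_{k+1}$ are less than $c_j$. They are thus the values of optimal flows that carry less than $c_j$ on every arc. The dropped constraints are not tight for these flows, so the flows remain optimal.

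Next delete the arcs $1,\dots,i$. By Lemma 3 the resulting network has a slope of at least $\Delta_k-C_i$ at $\theta_k$, and a slope of at most $\Delta_{k+1}+C_i$ at $\theta_{k+1}$. These slopes differ because $u_k>2C_i$. Hence $[\theta_{k+1},\theta_k]$ contains a breakpoint. The network does not depend on $k$ and has at most $m$ arcs.

For the other bound on the size, call $s$, $s'$ and the ends of the arcs $i+1,\dots,j-1$ *terminals*. There are at most $2(j-i)$ of them. Whenever a path of infinite-capacity arcs leads from one terminal to another, introduce a direct arc of infinite capacity whose transmission time is that of a shortest such path. Then remove the old arcs of infinite capacity.

By flow decomposition, each flow in one of the two networks yields a flow of the same value and no greater cost in the other. So the slopes and breakpoints agree. The new network has at most

$$(j-i-1)+2(j-i)\bigl(2(j-i)-1\bigr)\le4(j-i)^2$$

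arcs. Let $\mathcal N_{ij}$ be the smaller of the two networks.

If $j=i+1$, all capacities of $\mathcal N_{ij}$ are infinite. Its only possible breakpoint is then the distance from $s$ to $s'$, and this point lies in at most two of the intervals $[\theta_{k+1},\theta_k]$. □

*Lemma 7:* For every $Y>0$, at most $4\mu(i,j)+1$ iterations $k\in S(i,j)$ satisfy $u_k\le Y\le\Delta_{k+1}$.

*Proof:* Assume that such iterations exist, and let $p\le q-1$ be the last index with $\Delta_p\ge Y$. Each of them has $k<p$ and $u_k\le\Delta_p$. By Lemma 1 the intervals $[\theta_{k+1}-\theta_p,\ \theta_k-\theta_p]$ are wide, and their interiors are disjoint.

By Lemma 6, each interval contains $\theta'-\theta_p$ for some breakpoint $\theta'\ge\theta_p$ of $\mathcal N_{ij}$. In particular, the value function of $\mathcal N_{ij}$ is finite at $\theta_p$. Now apply Theorem 1(ii) to $\mathcal N_{ij}$ and $\theta_p$, and then Lemma 2. □

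*Theorem 3:* *On every instance of (QFP) with $m$ arcs, Newton's method stops after $O(m^{3/2})$ iterations, for every start with positive slope and every choice of slopes.*

*Proof:* We show that for $i<h<j$

$$|S(i,j)|\le|S(i,h)|+|S(h,j)|+8\mu(i,j)+2(j-i)+3.\tag{7}$$

Put $Y:=\max\{c_h,C_i\}$ and $Y':=2C_h$. Since $C_h\le C_i+(h-i)c_h$, we have

$$0<Y\le Y'\le2(j-i)Y.$$

Let $k\in S(i,j)$ belong to neither $S(i,h)$ nor $S(h,j)$. Then $\Delta_k\ge c_h$ and $u_k\le Y'$. Also $\Delta_k\ge u_k>2C_i$, so $\Delta_k\ge Y$. There are four cases.

1. $\Delta_{k+1}\ge Y'$. By Lemma 7 applied to $Y'$, this happens at most $4\mu(i,j)+1$ times.
2. $Y\le\Delta_{k+1}<Y'$ and $u_k\le Y$. By Lemma 7 applied to $Y$, this happens at most $4\mu(i,j)+1$ times.
3. $Y\le\Delta_{k+1}<Y'$ and $u_k>Y$. Two such iterations $k<k'$ satisfy $\Delta_{k+1}\ge\Delta_{k'}>\Delta_{k'+1}+Y$. So this happens at most $Y'/Y\le2(j-i)$ times.
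4. $\Delta_{k+1}<Y$. As $\Delta_k\ge Y$ and the slopes decrease, this happens at most once.

This proves (7).

Start with the pair $(0,m+1)$ and apply (7) recursively with $h=\lfloor(i+j)/2\rfloor$. The recursion ends with the $m+1$ pairs $(i,i+1)$, each of which contributes at most 2 by Lemma 6. At depth $d$ at most $2^d$ pairs are split, and each of them has $j-i\le4m/2^d$. The additional term in (7) is $O(\min\{m,(j-i)^2\})$. Hence

$$q-2\ \le\ 2(m+1)+\sum_{d\ge0}O\bigl(\min\{2^dm,\ m^2/2^d\}\bigr).$$

The terms with $2^d\le\sqrt m$ and those with $2^d>\sqrt m$ form two geometric series, each with sum $O(m^{3/2})$. □

Theorems 2 and 3 together give our main result.

*Corollary 1:* The largest number of iterations of Newton's method is $\Theta(m^{3/2})$ on networks with at most $m$ arcs, and $\Theta(n^3)$ on simple networks with at most $n$ nodes.

### 4.3 A Variant with Linearly Many Iterations

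The look-ahead method of Dadush et al. [3] starts at a point $\theta_1\ge\theta^*$ and tries to double each Newton step. With $d_k:=(F(\theta_k)-v)/\Delta_k$ it sets

$$\theta_{k+1}:=\begin{cases}\theta_k-2d_k&\text{if }F(\theta_k-2d_k)>v,\\ \theta_k-d_k&\text{otherwise.}\end{cases}$$

Each iteration evaluates $F$ at most twice. For *(QFP)* this change improves the worst case by a factor $\Omega(\sqrt m)$.

*Theorem 4:* *The look-ahead method reaches $\theta^*$ after at most $8m+3$ iterations.*

*Proof:* If the step is doubled, then

$$2d_k\Delta_{k+1}\le F(\theta_k)-F(\theta_{k+1})<d_k\Delta_k.$$

So $[\Delta_{k+1},\Delta_k]$ is wide. It contains the slope at any point between $\theta_{k+1}$ and $\theta_k$ that is not a breakpoint. By Theorem 1(i) and Lemma 2, there are at most $4m+1$ such iterations.

If the step is not doubled, then $\theta_k-2d_k\le\theta^*$, and so $[\theta_{k+1}-\theta^*,\ \theta_k-\theta^*]$ is wide. Either $[\theta_{k+1},\theta_k]$ contains a breakpoint, or $F$ is linear there and $\theta_{k+1}=\theta^*$. By Theorem 1(ii) and Lemma 2, there are at most $4m+2$ such iterations. □

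## 5 Interpolation and Improved Binary Search

We return to the variable $T=\theta-1$. The other two methods of [2] maintain an integer interval $[T_l,T_u]$ containing $T(v)$, with slopes $\Delta_l$ and $\Delta_u$ at its ends. Initially $T_l$ is given by (3), and $T_u:=T_l+\lceil(v-v(T_l))/\Delta_l\rceil$. An iteration evaluates $v(T)$ at a test point, which then replaces one of the ends.

Binary search tests $\lfloor(T_l+T_u)/2\rfloor$. The interpolation algorithm tests the least integer of the interval at which

$$\hat v(T):=v(T_u)-\Delta_u(T_u-T)+a(T_u-T)^b$$

is at least $v$. (If this integer is $T_u$, we take $T_u-1$.) With $W:=T_u-T_l$ and $\Phi:=(v(T_u)-v(T_l))/W$, the parameters are

$$b:=\frac{\Delta_u-\Delta_l}{\Delta_u-\Phi},\qquad a:=\frac{\Delta_u-\Phi}{W^{b-1}}.$$

The last term of $\hat v$ is omitted if $\Delta_u=\Phi$.

An *improvement step* raises $T_l$ to the point where the chord over the interval reaches $v$. It also lowers $T_u$ to the first point where one of the two supporting lines reaches $v$. Both points are rounded up. The improved binary search makes one such step per iteration. We let both methods stop when the interval leaves only one candidate for $T(v)$, or when they meet an integer $T$ with $v(T)=v$.

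*Theorem 5:* *For every even $v\ge6$ there is a simple network with three arcs, all data being at most $8v^3$, on which the following holds under this stopping rule:*

(i) *The interpolation algorithm makes at least $v/2-2$ iterations. With one improvement step per iteration it still makes at least $v/4-1$.*

(ii) *The improved binary search makes at least $\log_2v-3$ iterations.*

*Proof:* Put $z:=v/2$ and $M:=8v^3$. Take an arc $(s,s')$ with capacity 1 and time 0, and a path of two arcs with capacity $M$ and total time $z$. Then

$$v(T)=T+1+M\max\{0,T+1-z\}.$$

Thus $T(v)=z$, no integer $T$ has $v(T)=v$, and the initial interval is $[1,2z-1]$. We always have $z\le T_u\le2z-1$. Neither method can stop while $T_l\le z-2$, because $z-1$ and $z$ are then both candidates.

Let $T_l\le z-2$ and put $\lambda:=z-1-T_l$, so that $1\le\lambda<W\le v$. We have

$$\Delta_l=1,\quad\Delta_u=M+1,\quad\Phi=1+\frac{M(W-\lambda)}{W},\quad b=\frac W\lambda,\quad a=\frac{M\lambda}{W^b}.$$

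Since $\Phi>v$, an improvement step raises $T_l$ by exactly 1. Furthermore,

$$\hat v(T_l+1)=v(T_l)+1+M\bigl(1-\lambda+\lambda(1-1/W)^b\bigr).$$

For $1-1/W\le\xi\le1$ we have $\xi^{b-2}\ge(1-1/W)^W\ge1/4$. Taylor's formula therefore gives

$$\lambda\left(1-\frac1W\right)^b\ \ge\ \lambda\left(1-\frac bW+\frac{b(b-1)}{8W^2}\right)\ =\ \lambda-1+\frac{b-1}{8W}\ \ge\ \lambda-1+\frac1{8v^2}.$$

Hence $\hat v(T_l+1)>v>v(T_l)=\hat v(T_l)$, and the interpolation algorithm tests $T_l+1$. So $z-2$ tests or improvement steps are needed to bring $T_l$ from 1 to $z-1$. This proves (i).

In the binary search, the first operation sets $T_u=z$, whether it is a test or an improvement step. Consider the gap $z-T_l$, which is $z-1$ at the start. While it is at least 2, a test at most halves it and an improvement step reduces it by 1. So $z-T_l+2$ is at most halved in each iteration. It has to fall from $z+1$ to at most 3, which takes at least $\log_2((z+1)/3)>\log_2v-3$ iterations. □

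The initial interval has length at most $v$ (see [2]). Interpolation therefore needs $O(v)$ iterations, and binary search at most $\lceil\log_2v\rceil+1$. So (i) is tight up to a constant factor, and (ii) up to an additive constant. In particular, the interpolation algorithm is exponential in the length of the input, although it had the smallest iteration counts among the searches on the $T$-axis in the experiments of [2].

*Remark 3:* For the versions with improvement steps, the stopping rule matters. An additional test of $T_u-1$ would end them quickly on this particular network.

## 6 Summary and Concluding Remarks

We have given tight bounds and worst case examples for the three methods named in the third open question of [2]. Newton's method needs $\Theta(m^{3/2})$ minimum cost flow computations in the worst case, whereas $O(m)$ suffice with look-ahead. Under the stopping rule of Section 5, the worst cases of the improved binary search and of the interpolation algorithm are $\Theta(\log v)$ and $\Theta(v)$ iterations. Neither of these two can be bounded in terms of $m$.

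The following questions remain open.

(1) Theorem 2 gives $(1-o(1))(m/3)^{3/2}$ iterations. What is the correct constant in front of $m^{3/2}$?

(2) The networks $\mathcal N_\ell$ contain large complete bipartite graphs. Does Newton's method need only $O(m)$ iterations on planar or series-parallel networks?

(3) With several sources and sinks there is one value function for each set of terminals. Does Theorem 1(ii) extend to this family in a way that improves the analysis in [16]?
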